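# Bayesian Logic Programs with Infinite Ancestry

Claude

*Autonomous unpublished manuscript*

A Bayesian logic program describes a Bayesian network over its least Herbrand model. Kersting and De Raedt proved that this network has a unique joint measure if it is acyclic and every variable has finitely many ancestors. We extend their theorem to programs that have infinite ancestor chains, infinite parent sets and discontinuous combining rules at the same time. We only exclude one pattern from the dependency graph, which we call a Yablo ray. In its absence, uniqueness implies existence: if no restriction of the network has two joint measures, then the network has exactly one. For Boolean variables, this characterizes the graphs without Yablo rays. For existence alone a weaker hypothesis suffices, and on a large class of graphs it holds for all conditional distributions.

## 1. Introduction

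A finite Bayesian network has two components, an acyclic graph and a conditional distribution for each node. Together they always determine one joint distribution. Bayesian logic programs [KD01] lift this construction to definite clause logic, where functors can make the network infinite. The main theorem on their semantics [KD01, Theorem 4.9] guarantees a unique probability measure if the dependency graph is acyclic and each variable has finitely many ancestors.

Many recursive programs violate the second condition. A process may have no first day, and an aggregate may range over infinitely many objects. Each feature has been handled separately. Wu et al. [WSH+18] allow infinite parent sets but exclude infinite ancestor chains. Compactness arguments [PK00, DF10] allow such chains but need the conditional distributions to be continuous. A rule as simple as "some parent is true" is discontinuous when there are infinitely many parents. When both features occur, there may be no joint measure at all. Yablo's paradox [Yab93], in which $x_i$ is true exactly when all $x_j$ with $j>i$ are false, is an acyclic network of this kind.

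Our main contribution is a semantics theorem that allows both features. Roughly, a variable *dominates* an infinite ancestor chain if no finite set separates it from the remote part of the chain. A *Yablo ray* is a chain that contains infinitely many of its own dominators. We prove the following.

- Without Yablo rays, a program has exactly one joint measure, provided no restriction of it has two. For existence, only restrictions to a special class of sets have to be examined (Theorem 4.2).
- The graph condition is exact. Every graph with a Yablo ray carries Boolean rules that satisfy the hypothesis on restrictions and have no joint measure (Theorem 4.4).
- The hypothesis on restrictions cannot be dropped (Example 4.5). If no chain is dominated, however, a joint measure exists for all conditional distributions (Corollary 4.3).

Some hypothesis on the distributions is unavoidable for uniqueness, because copying a bit along an infinite chain gives two joint measures. The work in our theorem lies in proving existence.

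The paper is organized as follows. Section 2 gives an example and the basic notions. Section 3 constructs joint measures as limits of restrictions, and Section 4 derives the semantics theorem and its converse. Section 5 shows how to verify the hypotheses. Related work is discussed in Section 6, and Section 7 concludes. The appendix lists the standard results we use and proves a combinatorial lemma.

## 2. Preliminaries

### 2.1. A motivating example: reputation

Suppose that every agent has an infinite past, with days counted backwards. On day `T`, agent `X` consults the adviser `a(X,T)`. Whether `X` acts well depends on its act of the day before and on the adviser's reputation. The reputation of an agent depends on all its acts.

```
time(0).     time(s(T))    | time(T).
agent(ann).  agent(a(X,T)) | agent(X), time(T).

act(X,T) | agent(X), time(T).
act(X,T) | act(X,s(T)), rep(a(X,T)).
rep(X)   | act(X,T).
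```

All atoms are Boolean. The `time` and `agent` atoms are constantly true, and the other atoms ignore their values. The combining rule for `rep` has infinitely many inputs. It might, for instance, use the long-run frequency of good acts.

### 2.2. Infinite Bayesian networks

A *network* $\mathcal N$ consists of an acyclic directed graph on a countable set $V$ of variables and, for each $v\in V$,

- a Polish domain $D_v$, such as a finite set or $\mathbb R$, with a fixed *default state* $o_v$, such as *false*;
- a Borel probability kernel $K_v$ from $D_{\mathbf{Pa}(v)}$ to $D_v$.

Here $\mathbf{Pa}(v)$ is the possibly infinite set of parents, $D_U=\prod_{u\in U}D_u$, and $D=D_V$. We write $X_U$ for the projection onto $D_U$. The set $\mathrm{nd}(v)$ consists of the variables other than $v$ and its descendants.

An acyclic Bayesian logic program $B$ defines a network on $\mathrm{LH}(B)$, whose kernels are the combined conditional distributions. As suggested in [KD01, Section 7.2], we allow combining rules with infinite input. We require only that the resulting kernels are Borel. All notions for networks thereby apply to programs.

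**Definition 2.1** *(model).* A probability measure $\mu$ on $D$ *obeys* $v$ if, for all Borel $E\subseteq D_v$,
$$\mu(X_v\in E\mid X_{\mathrm{nd}(v)})=K_v(X_{\mathbf{Pa}(v)},E)\quad\text{almost surely.}\tag{2.1}$$
It is a *model* if it obeys every variable.

This combines the conditional distributions with the independence assumption of [KD01, Assumption 4.6]. It suffices to test (2.1) against events that involve finitely many nondescendants.

**Definition 2.2** *(restriction).* A joint state $y\in D$ is *admissible* if $y_v=o_v$ for all but finitely many $v$. For $W\subseteq V$ and admissible $y$, the *restriction* $\mathcal N[W,y]$ is the network on the subgraph induced by $W$, with every parent outside $W$ fixed at its value in $y$.

We regard a model of $\mathcal N[W,y]$ as a measure on $D$ under which $X_v=y_v$ for $v\notin W$. It then obeys every $v\in W$ in $\mathcal N$ as well. A restriction of a restriction is again a restriction.

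A set $A$ is *ancestral* if it contains the parents of its members. In that case $y$ is irrelevant, and we write $\mathcal N[A]$. A *ray* is a sequence $r_0,r_1,\dots$ with $r_{i+1}\in\mathbf{Pa}(r_i)$ for all $i$.

**Lemma 2.3.**

1. *The marginal of a model on an ancestral set $A$ is a model of $\mathcal N[A]$.*
2. *Consistent models on an increasing chain of ancestral sets extend to exactly one model on the union.*
3. *If $A$ is ancestral and $V\setminus A$ contains no ray, then every model of $\mathcal N[A]$ extends to exactly one model of $\mathcal N$.*

*Proof.* The nondescendants of $v\in A$ in $\mathcal N[A]$ are $\mathrm{nd}(v)\cap A$, and they include $\mathbf{Pa}(v)$. This gives 1. With Kolmogorov's theorem it also gives 2.

For 3, every nonempty subset of $V\setminus A$ has a member with no parent in that subset. We can therefore add variables one at a time, keeping the current set ancestral and using 2 at limit stages. A new variable $w$ has no descendant in the current set, so it must be drawn from $K_w$. Every old variable $v$ is still obeyed. Either $w$ is a descendant of $v$, and (2.1) is unchanged, or $\mathbf{Pa}(w)\subseteq\mathrm{nd}(v)$, and $X_w$ is independent of $X_v$ given the old nondescendants of $v$. □

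Part 3 with $A=\emptyset$ is the countable, Polish case of [WSH+18, Theorem 3.6]. It contains [KD01, Theorem 4.9].

### 2.3. Domination

An unrestricted real variable can transmit an infinite amount of information. We therefore limit the variables that may serve as separators.

**Definition 2.4** *(tame variable).* A variable $s$ is *tame* if $K_s$ has a Borel density $p_s(a\mid x)$ with respect to some probability measure $\lambda_s$, and
$$\eta_s(c):=\sup_x\int_{\{a\,:\,p_s(a\mid x)>c\}}p_s(a\mid x)\,\lambda_s(da)\longrightarrow0\qquad(c\to\infty).$$

Every variable with a finite domain is tame. So is a Gaussian variable of fixed positive variance whose mean is a bounded Borel function of its parents.

**Definition 2.5** *(domination).* A set $Q$ is *screened from* $v$ if some finite set $S$ of tame variables, with $v\notin S$, meets every directed path from $Q$ to $v$. Paths include their end points and may have length zero. The variable $v$ *dominates* a ray if no tail of the ray is screened from $v$. A ray is *dominated* if some variable dominates it. It is a *Yablo ray* if infinitely many of its own members dominate it.

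Screening is inherited by restrictions. A variable with finitely many parents, all of them tame, dominates no ray.

It is useful to express screening numerically. List the tame variables as $s_1,s_2,\dots$. Let $h_v(u)$ be the least $n\ge0$ such that $\{s_1,\dots,s_n\}\setminus\{v\}$ meets every path from $u$ to $v$, and let $h_v(u)=\infty$ if there is no such $n$. Then $Q$ is screened from $v$ exactly when $h_v$ has a finite bound on $Q$.

**Example 5.6 below treats the reputation program quantitatively; its graph is described first.**

**Example 2.6.** In the reputation program, a ray with finitely many `rep` atoms ends in the sequence of acts of one agent `X`. Its only dominator is `rep(X)`. A ray with infinitely many `rep` atoms is not dominated: for any $v$, a sufficiently late `rep` atom on the ray screens the remaining tail from $v$. So there are infinitely many dominated rays, but no Yablo ray. □

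## 3. Limits of Restrictions

A weak limit of models of restrictions need not be a model, because the kernels may be discontinuous. This section shows how to choose the restrictions so that it is one. The choice rests on the following lemma, which is proved in the appendix. It says that countably many guesses can all be made large enough, even though the quantities being guessed depend on the guesses.

**Lemma 3.1** *(guessing). Let $I$ be a countably infinite set whose elements $t$ have levels $\mathrm{lev}(t)\in\{1,2,\dots\}$. For each $\ell\ge1$, let $\varepsilon_\ell>0$, and let $\pi^\ell_k$ be a probability measure on $\mathbb N$ that is a Borel function of $k\in\mathbb N^I$.*

*Suppose that for every $\ell$, every finite set $F\subseteq I$ of elements of level at least $\ell$, and every $\delta>0$, there are measures $m_k$ on $\mathbb N$ such that*

- *$m_k$ is Borel in $k$, has total mass bounded uniformly in $k$, and does not depend on the coordinates of $k$ in $F$;*
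- *$\pi^\ell_k(E)\le m_k(E)+\delta$ for all $k$ and all $E\subseteq\mathbb N$.*

*Then there is a $k$ such that $\pi^{\mathrm{lev}(t)}_k(\{j:j>k_t\})\le\varepsilon_{\mathrm{lev}(t)}$ for all $t\in I$.*

**Proposition 3.2.** *Let $A$ be ancestral, let $\nu$ be a model of $\mathcal N[A]$, and put $P=V\setminus A$. Let $\mathcal I$ be a family of subsets of $P$ that contains the finite sets and is closed under subsets. Assume:*

- *(i) For $W\in\mathcal I$ and admissible $y$, the network $\mathcal N[A\cup W,y]$ has exactly one model $\mu^{W,y}$ with marginal $\nu$ on $A$.*
- *(ii) For every $v\in P$, each subset of $P$ that is not in $\mathcal I$ has a subset that is not in $\mathcal I$ and is screened from $v$.*

*Then $\mathcal N$ has a model that is a weak limit of measures $\mu^W:=\mu^{W,o}$ with $W\in\mathcal I$.*

*Proof.* If $P$ is finite, take $W=P$. Otherwise write $P=\{u_1,u_2,\dots\}$. For $a\in D_S$, let $y[a]$ be $y$ with its coordinates in $S$ replaced by $a$.

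*Step 1: measurability.* If $W\in\mathcal I$ and $y$ are Borel functions of a parameter in a standard Borel space, then so is $\mu^{W,y}$. Indeed, being a model of $\mathcal N[A\cup W,y]$ with marginal $\nu$ amounts to countably many integral identities. Which identities are required depends on the descendant relation in $A\cup W$, which is Borel in $W$. By (i), the identities define the graph of a function, and (A2) of the appendix applies.

*Step 2: fixing tame variables.* We claim that for every finite set $S\subseteq P$ of tame variables and every $\delta>0$, there is a finite measure $\Lambda$ on $D_S$ such that
$$\mu^W(E)\le\delta+\int\mu^{W\setminus S,\,o[a]}(E)\,\Lambda(da)\qquad\text{for all }W\in\mathcal I\text{ and Borel }E\subseteq D.\tag{3.1}$$

First consider one tame $s\in W$ and an admissible $y$. Put $\mu_a=\mu^{W\setminus\{s\},y[a]}$ for $a\in D_s$, and
$$\mu'(E)=\int\lambda_s(da)\int_E p_s(a\mid x_{\mathbf{Pa}(s)})\,\mu_a(dx).$$
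We show that $\mu'=\mu^{W,y}$. In this argument, ancestors and descendants are taken in $A\cup W$.

The set $Z=\mathrm{nd}(s)$ is ancestral and contains $A$. By Lemma 2.3 and (i), the marginal of $\mu_a$ on $Z$ is the unique model of $\mathcal N[Z,y]$ that extends $\nu$. In particular, it does not depend on $a$. Hence $\mu'$ is a probability measure with this marginal, and it obeys $s$. It also obeys every ancestor $u$ of $s$, since $\{u\}\cup\mathrm{nd}(u)\subseteq Z$.

For any other $u\in A\cup W$, the weight $p_s(X_s\mid X_{\mathbf{Pa}(s)})$ is a function of $X_{\mathrm{nd}(u)}$. Each $\mu_a$ satisfies (2.1) at $u$. Such a weighting preserves (2.1), and so does integration over $a$. Thus $\mu'$ is a model, and (i) gives $\mu'=\mu^{W,y}$.

Splitting according to whether the weight exceeds $c$, we get
$$\mu^{W,y}(E)\le\eta_s(c)+\int\mu^{W\setminus\{s\},y[a]}(E)\,\Lambda_s(da),$$
where $\Lambda_s$ is $c\lambda_s$ plus a unit mass at $o_s$. The unit mass makes this valid also when $s\notin W$ and $y_s=o_s$. Now (3.1) follows by induction on $|S|$. At each step, choose $c$ so that $\eta_s(c)$ times the mass of the previous $\Lambda$ is as small as required.

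*Step 3: a tree of bounds.* By (A3), each $D_{\mathbf{Pa}(v)}$ has a Polish topology $\tau_v$, finer than the product topology and with the same Borel sets, in which $x\mapsto K_v(x,\cdot)$ is weakly continuous. Fix a complete metric and a dense sequence for $\tau_v$. Let $J_{v,m}$ be the index of the first point of this sequence within distance $1/m$ of $X_{\mathbf{Pa}(v)}$. List all triples $(v,J_{v,m},1/m')$ with $v\in P$ and $m,m'\ge1$ as $(v_\ell,J_\ell,\varepsilon_\ell)$, $\ell\ge1$.

Let $T$ consist of the sequences $(b_1,\dots,b_\ell)$ of natural numbers for which some $W\in\mathcal I$ satisfies
$$u_1,\dots,u_\ell\in W\qquad\text{and}\qquad\mu^W(J_j>b_j)\le\varepsilon_j\quad(j\le\ell).\tag{3.2}$$
It contains the empty sequence and is closed under initial segments.

Suppose that $T$ has an infinite branch, with witnesses $W_1,W_2,\dots$. Fix $v\in P$. For all $m,m'$, some finite union of balls of radius $1/m$ contains $X_{\mathbf{Pa}(v)}$ with probability at least $1-1/m'$ under every $\mu^{W_\ell}$. This follows from (3.2) for large $\ell$, and further balls take care of the remaining $\ell$. So the laws of $X_{\mathbf{Pa}(v)}$ are tight for $\tau_v$. The laws of $X_v$ are tight too, because $v\in W_\ell$ for large $\ell$ and $K_v$ maps $\tau_v$-compact sets to tight families. For $v\in A$, these laws do not depend on $\ell$.

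The map $x\mapsto(x_v,x_{\mathbf{Pa}(v)})_{v\in V}$ identifies $D$ with a closed subset of $\prod_v\bigl(D_v\times(D_{\mathbf{Pa}(v)},\tau_v)\bigr)$. This gives a finer Polish topology on $D$ with the same Borel sets. By Prokhorov's theorem, a subsequence of $(\mu^{W_\ell})$ converges weakly in this topology to some $\mu$.

Let $f$ and $\psi$ be bounded and continuous for the original topologies. The function
$$\Bigl(f(x_v)-\int f(a)\,K_v(x_{\mathbf{Pa}(v)},da)\Bigr)\,\psi(x_{\mathrm{nd}(v)})$$
is continuous for the finer topology, and its $\mu^{W_\ell}$-integral vanishes for large $\ell$. So $\mu$ is a model. It remains to find an infinite branch.

*Step 4: restrictions defined by guesses.* Assume that $T$ has no infinite branch. For $v\in P$, partition $P$ into the nonempty sets $\{u\in P:h_v(u)=n\}$, $n\in\mathbb N$, and the singletons $\{u\}$ with $h_v(u)=\infty$. Let $\mathcal P_\ell$ be the common refinement of the partitions for $v_1,\dots,v_\ell$. Then:

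- (a) For $\ell'\ge\ell$, each part of $\mathcal P_{\ell'}$ is a singleton or is screened from $v_\ell$.
- (b) A set screened from each of $v_1,\dots,v_\ell$ meets only finitely many parts of $\mathcal P_\ell$.

Let $I$ be the set of pairs $(\ell,C)$ with $C\in\mathcal P_\ell$, where such a pair has level $\ell$. For $k\in\mathbb N^I$ and $u\in P$, let $k(u)$ be the sequence whose $\ell$-th entry is $k_{(\ell,C)}$ for the part $C\in\mathcal P_\ell$ containing $u$. Define
$$W(k)=\{u_i:\text{the first }i-1\text{ entries of }k(u_i)\text{ form a member of }T\}.$$
This set is a Borel function of $k$.

We claim that $W(k)\in\mathcal I$. Otherwise (ii) gives sets $W(k)\supseteq Q_1\supseteq Q_2\supseteq\cdots$, none in $\mathcal I$, with $Q_\ell$ screened from $v_\ell$. They are infinite, so we can choose $u_{i(\ell)}\in Q_\ell$ with $i(\ell)>\ell$. By (b), the sequences $k(u_{i(\ell)})$ take finitely many values in each coordinate. Hence they have a cluster point $b\in\mathbb N^{\mathbb N}$. For every $m$, the first $m$ entries of $b$ agree with those of some $k(u_{i(\ell)})$ with $\ell\ge m$, and so form a member of $T$. Thus $b$ is an infinite branch, contrary to our assumption.

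*Step 5: the hypothesis of Lemma 3.1.* Let $\pi^\ell_k$ be the law of $J_\ell$ under $\mu^{W(k)}$. It is Borel in $k$ by Step 1. Fix $\ell$, $F$ and $\delta$ as in the lemma, and put $v=v_\ell$.

By (a), the union of the parts occurring in $F$ has the form $Q\cup Q'$, where $Q$ is finite and $Q'$ is screened from $v$ by some $S$. We may take $S\subseteq P$, because a path starting in $P$ stays in $P$. Let $M$ be the set of variables in $P\setminus\{v\}$ that have a path to $v$ avoiding $S$. Then $M\cap Q'=\emptyset$.

For $W\in\mathcal I$, the set $A\cup(W\cap M)$ is ancestral in $A\cup(W\setminus S)$. It contains every parent of $v$ that lies in $A\cup(W\setminus S)$. By Lemma 2.3 and (i), $J_\ell$ therefore has the same law under $\mu^{W\setminus S,o[a]}$ and $\mu^{W\cap M,o[a]}$.

Let $\mathcal W(k)$ be the collection of sets $W(k')\cap M$, where $k'$ agrees with $k$ outside $F$. These sets differ only inside $Q$, so there are at most $2^{|Q|}$ of them. With $\Lambda$ from (3.1), put
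$$m_k(E)=\sum_{W'\in\mathcal W(k)}\int\mu^{W',o[a]}(J_\ell\in E)\,\Lambda(da).$$
This measure has uniformly bounded mass and does not depend on the coordinates in $F$. It is Borel in $k$, since $k'$ ranges over a countable set. By (3.1), $\pi^\ell_k(E)\le m_k(E)+\delta$.

*Step 6: conclusion.* Take $k$ from Lemma 3.1. Then
$$\mu^{W(k)}\bigl(J_\ell>k(u)_\ell\bigr)\le\varepsilon_\ell\qquad\text{for all }\ell\text{ and all }u\in P.$$
If $u_1,\dots,u_{i-1}\in W(k)$, then $W(k)$ itself witnesses (3.2) for the first $i-1$ entries of $k(u_i)$. Hence $u_i\in W(k)$. By induction, $W(k)=P$. But then $W(k)$ witnesses (3.2) for every initial segment of $k(u_1)$. This is an infinite branch of $T$, a contradiction. □

## 4. Declarative Semantics

We now turn Proposition 3.2 into a condition on the dependency graph.

**Definition 4.1** *(determinate network).* A network is *determinate* if each of its restrictions has at most one model. A set of variables is *thin* if it has finite intersection with every ray that is not dominated. A network is *weakly determinate* if each restriction to a thin set has at most one model.

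Neither notion asks for any model to exist. A program that is well-defined in the sense of [KD01] has no rays, so it is determinate by Lemma 2.3.

**Theorem 4.2** *(declarative semantics). Let $\mathcal N$ be a network without a Yablo ray, for instance the network of an acyclic Bayesian logic program without one.*

1. *If $\mathcal N$ is determinate, then it has exactly one model, and so does each of its restrictions.*
2. *If $\mathcal N$ is weakly determinate, then it has a model that is a weak limit of models of restrictions to thin sets.*

*Proof of 1.* Call $Q\subseteq V$ *bad* if there are a restriction $\mathcal N[W,y]$ and an ancestral set $A$ of that restriction such that

- $W\setminus A\subseteq Q$,
- $\mathcal N[A,y]$ has a model, and
- $\mathcal N[W,y]$ has no model.

Supersets of bad sets are bad, and bad sets are infinite by Lemma 2.3. If some restriction has no model, then $V$ is bad, with $A=\emptyset$. We assume this and construct a Yablo ray.

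The *cone* of $u$ in $Q$ consists of the variables that have a directed path to $u$ inside $Q$, including $u$ itself.

*Claim 1. Every bad set $Q$ has a nonempty subset all of whose cones are bad.*

Let $W,y,A$ witness that $Q$ is bad, and work in $\mathcal N[W,y]$. Go through an enumeration of $W$. At each variable, add it and its ancestors to $A$ if the enlarged set still has a model. By determinacy, the models obtained are consistent. So the final set $A^*$ has a model by Lemma 2.3, and $Q^*=W\setminus A^*$ is nonempty.

Let $C$ be the cone of some $u$ in $Q^*$. The set $A^*\cup C$ is ancestral and contains the set rejected at the turn of $u$. By Lemma 2.3 it has no model. Hence $C$ is bad.

*Claim 2. Every bad set $Q$ contains a variable $v$ and a bad set $Q'$ such that no bad subset of $Q'$ is screened from $v$.*

Suppose not, and let $W,y,A$ witness that $Q$ is bad. Apply Proposition 3.2 to $\mathcal N[W,y]$ and $A$, with $\mathcal I$ the family of subsets of $W\setminus A$ that are not bad. In (i), existence follows from the definition of badness. Uniqueness and the correct marginal follow from determinacy. Condition (ii) follows from the failure of the claim. So $\mathcal N[W,y]$ has a model, a contradiction.

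We now build a walk that always moves from a variable to one of its parents. After stage $n$, it will have visited variables $v_1,\dots,v_n$ and will end in a set $Q_n$ with two properties. All cones of $Q_n$ are bad, and no bad subset of $Q_n$ is screened from any of $v_1,\dots,v_n$. Claim 1 provides $Q_0$, and we start anywhere in it. Stage $n+1$ has three parts.

1. Move to a parent in $Q_n$. One exists because cones are infinite.
2. For $i=1,\dots,n$ in turn, walk inside $Q_n$ to a variable $u$ with $h_{v_i}(u)>n$. This is possible because the cone of the current end point is bad, and hence not screened from $v_i$.
3. Apply Claim 2 to the cone of the current end point, obtaining $v_{n+1}$ and $Q'$. Apply Claim 1 to $Q'$, obtaining $Q_{n+1}$. Walk to $v_{n+1}$. The bad set $Q_{n+1}$ is not screened from $v_{n+1}$, so some path leads from it to $v_{n+1}$. Follow this path backwards into $Q_{n+1}$.

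Since $Q_{n+1}\subseteq Q'\subseteq Q_n$, both properties are preserved. The graph is acyclic, so the walk is a ray and the $v_i$ are distinct. By part 2 of each stage, no $h_{v_i}$ has a finite bound on any tail. Thus every $v_i$ dominates the ray, which is a Yablo ray.

*Proof of 2.* Apply Proposition 3.2 with $A=\emptyset$ and $\mathcal I$ the family of thin sets. For thin $W$, the network $\mathcal N[W,y]$ is determinate and has no Yablo ray. So (i) follows from statement 1.

If $Q$ is not thin, it has infinite intersection with some ray that is not dominated. For each $v$, a tail of this ray is screened from $v$. The intersection of $Q$ with that tail is not thin. This proves (ii). □

**Corollary 4.3.** *A network in which no ray is dominated has a model. In particular, for finite domains, such a graph has a model for every choice of Borel kernels.*

*Proof.* Thin sets contain no ray, so Lemma 2.3 gives weak determinacy. □

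The next theorem shows that the graph condition in Theorem 4.2 is exact. It ranges over all kernels on a given graph, whether or not they come from a finite program. Its proof embeds a variant of Yablo's paradox by copying values along paths, a device used in [RRM13, BS17].

**Theorem 4.4.** *Let $G$ be a countable acyclic directed graph, with all domains $\{0,1\}$ and default state $0$. The following are equivalent:*

1. *$G$ has no Yablo ray.*
2. *Every determinate network on $G$ has exactly one model.*
3. *Every weakly determinate network on $G$ has a model.*

*Proof.* Theorem 4.2 shows that 1 implies 3, and 3 clearly implies 2. Suppose that $R$ is a Yablo ray. We construct a determinate network without a model.

We first choose dominators $v_0,v_1,\dots$ along $R$ and disjoint finite sets $C_j\ni v_j$ with two properties. Every member of $C_j\setminus\{v_j\}$ has a parent in $C_j$, and for $i<j$ the variable $v_i$ has a parent $p_{ij}\in C_j$.

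Passing to a tail, let $R$ start at a dominator $v_0$, and put $C_0=\{v_0\}$. Suppose that $Z=C_0\cup\dots\cup C_{j-1}$ meets $R$ exactly in the initial segment ending at $v_{j-1}$. For each $i<j$, domination gives a path from the rest of $R$ to $v_i$ that avoids $Z\setminus\{v_i\}$. Shorten it so that only its end points lie on $R$. Choose a dominator $v_j$ beyond the starting points of all these paths. Let $C_j$ consist of their inner vertices and the segment of $R$ after $v_{j-1}$ up to $v_j$.

The rules are deterministic. Every member of $C_j\setminus\{v_j\}$ copies a fixed parent in $C_j$, so it is linked to $v_j$ by a chain of copies. Variables outside all $C_j$ are $0$. Finally,
$$v_i=0\quad\Longleftrightarrow\quad p_{ij}=1\text{ for all but finitely many }j>i.$$
A model is concentrated on the solutions of these equations. For a joint state $x$, put $\tau(x)=1$ if all but finitely many $v_j$ equal $1$, and $\tau(x)=0$ otherwise. In a solution, every $v_i$ equals $1-\tau(x)$. This is impossible, so there is no model.

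Now consider a restriction $\mathcal N[W,y]$ and a variable $v_i\in W$. Say that $j>i$ is *cut* for $i$ if the chain of copies from $v_j$ to $p_{ij}$ is not contained in $W$. Since $y$ is admissible, $p_{ij}=0$ for all but finitely many cut $j$. There are two cases.

- If infinitely many $j$ are cut for $i$, then $v_i=1$ in every solution.
- Otherwise $v_i=1-\tau(x)$ in every solution $x$.

A solution is therefore determined by its value of $\tau$. If some solution has $\tau=1$, then all but finitely many $v_i$ lie in $W$ and fall under the first case. Then every solution has $\tau=1$. So there is at most one solution, and the network is determinate. □

The hypothesis on restrictions cannot be removed from Theorem 4.2, even for existence.

**Example 4.5.** For each finite sequence $t$ of natural numbers and all $n,i\in\mathbb N$, take Boolean variables $b_{t,i}$ and $c_{t,n,i}$. Write $tn$ for $t$ extended by $n$. Let $\kappa_t$ be the position of the second $1$ in the sequence $(c_{t,n,0})_{n}$, or $0$ if there is no second $1$. The rules are
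$$b_{t,i}=[\,i<\kappa_t\,],\qquad c_{t,n,i}=\neg b_{tn,i}\vee(\neg c_{t,n+i+1,0}\wedge c_{t,n,i+1}).$$

In a solution, $c_{t,n,0}=1$ exactly when the next $\kappa_{tn}$ terms of the sequence are $0$. The sequence therefore has infinitely many ones. If $n$ is the position of the first, then $\kappa_{tn}<\kappa_t$. This gives an infinite descent in $\mathbb N$, so there is no model.

Only the $b$-variables have infinitely many parents, so a Yablo ray would contain infinitely many of them. Such a ray follows an infinite branch of the tree of sequences. If $tn$ lies on that branch, then $\{c_{t,0,0},\dots,c_{t,n,0}\}$ screens a tail of the ray from every $b_{t,i}$. Hence there is no Yablo ray. □

## 5. Examples of Determinate Programs

The following test is a version of the disagreement percolation criterion [BM94, DF10]. For weak determinacy it has to be applied only to the dominated rays.

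**Proposition 5.1.** *Suppose that $K_v(x,\cdot)\ge\theta_v\rho_v$ for all $x$, where $\theta_v\in[0,1]$ and $\rho_v$ is a probability measure. Delete each $v$ independently with probability $\theta_v$. If almost surely no dominated ray survives, the network is weakly determinate. If almost surely no ray survives, it is determinate.*

*Proof.* Represent $K_v(x,\cdot)$ as the law of $f_v(x,\xi_v)$, with $f_v$ Borel and $\xi_v$ uniform on $[0,1]$. We can arrange that $f_v$ ignores $x$ when $\xi_v<\theta_v$.

Let $X$ be distributed according to a model of $\mathcal N[W,y]$. Given $X$, draw the $\xi_v$, $v\in W$, independently from their conditional laws given $f_v(X_{\mathbf{Pa}(v)},\xi_v)=X_v$. By (2.1), each $\xi_v$ is uniform and independent of the $\xi_u$ of its nondescendants. So the $\xi_v$ are independent.

Any two models can thus be coupled with the same $\xi$. Every ray inside a thin set is dominated. Hence in both cases $\{v\in W:\xi_v\ge\theta_v\}$ almost surely contains no ray. By well-founded induction, the two copies of $X$ agree. □

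**Example 5.2.** In the reputation program, let the table for `act` have strictly positive entries. Then $\theta_v$ can be taken to be a positive constant on the `act` atoms. Almost surely, each of the countably many agents has infinitely many deleted acts. By Example 2.6, no dominated ray survives. Theorem 4.2 therefore gives a model for *every* Borel combining rule for `rep`. □

**Example 5.3.** Now let `act(X,T)` be true with probability
$$\tfrac14\bigl(1+\mathtt{act(X,s(T))}+\mathtt{rep(a(X,T))}\bigr).$$
Let `rep(X)` be true with probability $p_X$, the upper limit of the frequency of good acts of `X`. This rule is discontinuous everywhere. We check that the program is determinate.

Consider a model of a restriction. If `rep(X)` is fixed, let $p_X$ denote its fixed value. Let $(e_{X,T})_T$ be the unique bounded sequence that equals `act(X,T)` where that atom is fixed, and satisfies $e_{X,T}=\frac14(1+e_{X,T+1}+p_{a(X,T)})$ elsewhere.

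Up to a bounded term, $\sum_{T<n}(\mathtt{act(X,T)}-e_{X,T})$ is a combination, with bounded deterministic weights, of at most $2n$ differences $X_v-K_v(X_{\mathbf{Pa}(v)},\{1\})$. Listed with ancestors first, these are martingale differences. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the sum is almost surely $o(n)$. So for each `rep(X)` that is not fixed,
$$p_X=\limsup_{n}\frac1n\sum_{T<n}e_{X,T}.$$

The right side is $\frac13$-Lipschitz in $(p_Y)_Y$ for the supremum norm. Hence the $p_X$ are almost surely constants that depend only on the restriction. We may replace the kernels of the `rep` atoms by these constants. Proposition 5.1, with $\theta=1$ on `rep` and $\theta=\frac12$ on `act`, then leaves at most one model. So the program is determinate and has exactly one model. □

## 6. Related Work

### 6.1. Semantics of infinite networks

Wu et al. [WSH+18, Theorem 3.6] prove existence and uniqueness for networks without rays. For countable networks with Polish domains, which include those of Bayesian logic programs, this is a special case of Theorem 4.2. Their theorem also covers uncountable networks and arbitrary measurable domains, which ours does not.

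Pfeffer and Koller [PK00] give a semantics to recursive models with infinite ancestor chains. The compactness result for finite domains and finite parent sets is contained in Corollary 4.3. Deveaux and Fernández [DF10, Theorem 4.8] obtain existence for quasilocal kernels on compact spaces. Singla and Domingos [SD07] obtain it for locally finite Markov logic networks. These arguments rest on continuity, which fails in Example 5.3. In return, existence for continuous kernels on compact domains is not affected by Yablo rays.

Contingent Bayesian networks [MMS+05] allow cycles and infinitely many potential ancestors, as long as only finitely many ancestors are active in each context. That condition is incomparable with ours. It excludes aggregates such as a limiting frequency.

### 6.2. Graphs of paradoxes

Rabern, Rabern and Macauley [RRM13] ask which graphs carry unsolvable Boolean equations. Beringer and Schindler [BS17] conjectured that the acyclic ones are those containing Yablo's graph as a finitary minor. Rays with infinitely many dominating vertices are the obstruction studied by Walicki [Wal19] for kernels of digraphs, and Definition 2.5 adapts that notion.

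Positive results are known for graphs with countably many ends [DW26, Note26], and [Note26] gives a countable counterexample to the general conjecture. We included Example 4.5 to have such a counterexample with explicit Borel rules, and we claim no priority for it. These works concern deterministic equations. Theorems 4.2 and 4.4 concern probability measures and place no bound on the number of ends. They show that, among determinate networks, Yablo rays are the exact obstruction.

## 7. Conclusion

We have extended the declarative semantics of Bayesian logic programs to infinite ancestor chains combined with infinite parent sets and Borel combining rules. Without Yablo rays, determinate programs have exactly one model and weakly determinate programs have at least one. For Boolean networks, no weaker graph condition gives either conclusion.

We have not characterized the graphs on which every choice of Borel kernels has a model. For Boolean variables, this class contains the graphs without dominated rays and is strictly smaller than the class without Yablo rays. The proof is also nonconstructive, so it does not yield a query-answering procedure.

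# Appendix

## A. Background and Proof of the Guessing Lemma

We use the following standard results.

- **(A1)** Kolmogorov's extension theorem for countable products of Polish spaces, and Prokhorov's theorem that a family of probability measures on a Polish space is tight exactly when it is relatively weakly compact.
- **(A2)** A function between standard Borel spaces with a Borel graph is Borel [Kec95, Theorem 14.12].
- **(A3)** A Borel map from a Polish space to a second countable space is continuous for some finer Polish topology with the same Borel sets [Kec95, Theorem 13.11].
- **(A4)** An infinite two-player game of perfect information with arbitrary sets of moves is determined if its payoff set is Borel for the product of the discrete topologies [Mar75], [Kec95, Theorem 20.5].

The use of ultrafilter trees and diagonal intersections below follows the theory of Ramsey sets [GP73, Lou76] and of finitely additive product measures [PS76]. To accommodate the levels, we let each move be a function of later moves.

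*Proof of Lemma 3.1.* Identify $I$ with $\{1,2,\dots\}$. All products carry the product of the discrete topologies. A function $f$ into $\mathbb N$ is *lower semicontinuous* (lsc) if every set $\{f\ge j\}$ is open.

*Moves.* By recursion on the level, let $G_n$ be the set of all lsc functions
$$\prod_{m>n,\ \mathrm{lev}(m)<\mathrm{lev}(n)}G_m\longrightarrow\mathbb N.$$
An empty product is a single point. The set $G_n$ is closed under the maximum of two functions. So it carries an ultrafilter $\mathcal U_n$ that contains every set $\{\gamma:\gamma\ge\gamma_0\}$ with $\gamma_0\in G_n$.

A *play* is an element $g$ of $\Omega=\prod_nG_n$. A *position* is a finite initial segment $g|n$ of a play. Let $k_n(g)$ be the value of $g_n$ at the later moves of lower level. Each $k_n$ is lsc, so $k:\Omega\to\mathbb N^I$ is Borel.

*Large sets.* A *strategy* $U$ assigns a member of $\mathcal U_{n+1}$ to each position of length $n$. For a position $q$, call $E\subseteq\Omega$ *$q$-large* if, for some strategy $U$, it contains every play $g$ extending $q$ with $g_{n+1}\in U(g|n)$ for all $n\ge|q|$. The $q$-large sets form a proper filter.

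If $E$ is Borel, then $E$ or its complement is $q$-large. To see this, play the following game from $q$. At each step player I offers a member of $\mathcal U_n$, and player II picks $g_n$ from it. Player I wins if $g\in E$. By (A4), one player has a winning strategy. If it is I, then $E$ is $q$-large. If it is II, then at every stage the set of her possible replies meets every member of $\mathcal U_n$, and so belongs to $\mathcal U_n$. Choose, for each reply, an offer that provokes it, and continue recursively. This shows that the complement of $E$ is $q$-large.

Every bounded Borel function $\varphi$ on $\Omega$ therefore has a limit $\mathrm{val}_q(\varphi)$ along this filter. The limit is additive and monotone in $\varphi$. It depends only on $|q|$ and on $\varphi$ viewed as a function of the moves after $q$.

We will use the following diagonal property.

> $(*)$ If, for each $n\ge0$, the set $E_n$ is $q$-large for all $q$ of length $n$, then $\bigcap_nE_n\ne\emptyset$.

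Indeed, having chosen $g|m$, pick $g_{m+1}$ in the intersection of the $m+1$ sets prescribed by the strategies for $(E_n,g|n)$, $n\le m$.

*A bound for one level.* Fix $\ell$. Call an index *low* if its level is below $\ell$, and *high* otherwise. Let $H$ be the set of lsc functions $\Omega\to\mathbb N$ that depend only on low moves.

For $n\ge\ell$, put $\delta_n=2^{-n-1}\varepsilon_\ell$. Let $m^n_k$ be the measures given by the hypothesis for $\delta_n$ and the set of high indices up to $n$. For $\beta\in H$, define the bounded Borel function
$$\varphi_{n,\beta}(g)=m^n_{k(g)}\bigl([0,\beta(g)]\bigr).$$
This function does not depend on the high moves among the first $n$. The reason is that $m^n_k$ depends only on the coordinates $k_j$ with $j$ low or $j>n$. In the first case $k_j(g)$ involves only low moves. In the second it involves only moves after $n$.

For each position $q$ of length $n$, choose $\beta_q\in H$ with $\beta_q\ge n$ and
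$$\mathrm{val}_q(\varphi_{n,\beta_q})>\sup_{\beta\in H}\mathrm{val}_q(\varphi_{n,\beta})-\delta_n.\tag{A.1}$$
By the preceding paragraph, the choice can be made to depend only on the low moves of $q$. Then $\beta_n(g):=\beta_{g|n}(g)$ belongs to $H$.

Compare $\beta_n$ with $\max(\beta_n,\beta_{n+1})\in H$ in (A.1). It follows that
$$E^\ell_n=\bigl\{g:\ m^n_{k(g)}\bigl((\beta_n(g),\beta_{n+1}(g)]\bigr)<\delta_n\bigr\}$$
is $q$-large for every $q$ of length $n$. Here the interval is empty if $\beta_{n+1}(g)\le\beta_n(g)$.

Since $\beta_n(g)\to\infty$, these intervals cover all integers above $\beta_\ell(g)$. Write $\beta^{(\ell)}$ for the function $\beta_\ell$ obtained for this level. For $g\in\bigcap_{n\ge\ell}E^\ell_n$ we get
$$\pi^\ell_{k(g)}\bigl(\{j:j>\beta^{(\ell)}(g)\}\bigr)\le\sum_{n\ge\ell}2\delta_n\le\varepsilon_\ell.\tag{A.2}$$

*All levels together.* Let $t$ have level $\ell$, and let $q$ have length $t-1$. On plays extending $q$, the function $\beta^{(\ell)}$ is an lsc function of the moves after $t$ of level below $\ell$. It is therefore given by a member of $G_t$. By the choice of $\mathcal U_t$, the set
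$$E'_t=\{g:k_t(g)\ge\beta^{(\mathrm{lev}(t))}(g)\}$$
is $q$-large.

Apply $(*)$ to $E_n=E'_{n+1}\cap\bigcap_{1\le\ell\le n}E^\ell_n$. The resulting play $g$ satisfies (A.2) for every $\ell$ and lies in every $E'_t$. Hence $k(g)$ has the required property. □
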